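# Superpolynomial Feature Selection Paths in Gaussian Kernel Ridge Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The worst-case complexity of the kernel feature selection path is studied. This path is traced by the feature weights of a Gaussian kernel in ridge regression as their $L_1$ budget grows. We construct datasets with $n$ examples and three features on which one feature enters and leaves the active set $n^{\Omega(\log n)}$ times. This happens over a range of budgets where the path equations have exactly one solution, the global optimum. For $d\ge3$ features and $B$-bit inputs, we prove that the worst-case number of segments is $2^{\Theta(dB)}$, provided that $n\ge cd^2$ and $c\log n\le B\le\log^2 n$ for an absolute constant $c$. In contrast, a normalized polynomial kernel of fixed degree gives at most $n^{O(d)}$ segments on any data. The lower bound embeds planar parametric shortest path problems in the training set. It concerns the optimal weights, and does not apply to methods that only seek a nearly optimal loss.

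## 1 Introduction

A kernel machine can select its own inputs if each feature receives a weight inside the kernel (Chapelle et al., 2002; Grandvalet & Canu, 2003). An $L_1$ budget on the weights makes them sparse, and varying the budget produces a family of models. Li and Sminchisescu (2010) showed that, under non-degeneracy assumptions, a unique path of stationary points starts from zero. They follow it with an ODE solver that is restarted at every *event*, where a feature enters or leaves the active set.

Their cost estimate is $O(n^3+p^3+n^2p^2+n^2d)$ for $n$ examples, $d$ features and $p$ active features. This accounts for the work at one point of the path. The total work also depends on the number of events, which was small in their experiments but was not bounded.

Such counts are well understood for convex problems. Gärtner et al. (2012) constructed exponentially long SVM paths, with dimension proportional to the sample size. Mairal and Yu (2012) proved that the LASSO path has $(3^d+1)/2$ segments in the worst case. Thus a LASSO path with three features has at most 14 segments, however many examples there are. For weights inside a kernel, Ruan et al. (2021; 2025) studied the statistical properties of stationary points. Balcan and Sharma (2021) showed that the loss of graph-based semi-supervised learning can oscillate rapidly with a Gaussian bandwidth. We know of no earlier bound on the number of events of the kernel feature selection path.

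Is this path short when there are few features, at least in the absence of spurious optima? We show that it need not be. With three features, the unique optimal active set can change $n^{\Omega(\log n)}$ times while the budget doubles. With $d$ features and $\log^2n$-bit inputs, the worst case is $n^{\Theta(d\log n)}$ once $n$ is a large enough multiple of $d^2$. The cost estimate above therefore cannot be extended to a polynomial bound for exact tracing of the whole path, even for $d=3$.

Our construction builds on parametric shortest paths. Carstensen (1983) and Mulmuley and Shah (2001) gave $n$-vertex graphs, with edge costs affine in one parameter, in which the shortest path changes $n^{\Omega(\log n)}$ times. Gajjar and Radhakrishnan (2019) made these graphs planar, with coefficients of $O(\log^3n)$ bits. We use a version of their recursion with $O(\log^2n)$ bits, which is needed to match our upper bound. We also use two familiar ideas: the expansion of a matrix inverse in walks (e.g. Malioutov et al., 2006), and the multiplication of oscillations under composition (e.g. Telgarsky, 2016). The main new step is a training set on which ridge regression solves a chain of shortest path problems, with each feature weight carrying the output of one problem to the input of the next.

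Sec. 2 defines the segments of the path and bounds their number. Sec. 3 builds the graph. Sec. 4 turns it into a dataset and proves the lower bound, and Sec. 5 discusses what remains open.

## 2 The Path and Its Segments

Let $x_1,\dots,x_n\in\mathbb R^d$ be the inputs and $y$ the responses, and put $H=I-\frac1n\mathbf 1\mathbf 1^T$. A dataset is *normalized* if $y$ and all features have mean zero and all features have unit Euclidean norm. It has *precision* $B$ if its input matrix is a scalar multiple of an integer matrix with entries of absolute value at most $2^B$. We write $\partial_j=\partial/\partial\beta_j$, and $\log$ has base 2.

### 2.1 Stationary Points

The problem of Li and Sminchisescu (2010) is

$$\min_{\alpha,\ \alpha_0,\ \beta\ge0}\ \|y-K(\beta)\alpha-\alpha_0\mathbf 1\|^2\quad\text{s.t.}\quad\alpha^TK(\beta)\alpha\le C,\quad\|\beta\|_1\le D.\tag{1}$$

They consider the ARD-Gaussian kernel and the normalized ARD-polynomial kernel of degree $\nu$:

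$$\exp\Big(-\sum_j\beta_j(x_j-x'_j)^2\Big),\qquad\Big(1+\frac{\sum_j\beta_jx_jx'_j}{1+\|\beta\|_1}\Big)^{\nu}.$$

Following their KKT system, we call a nonzero $\beta\ge0$ *stationary* if there are $\alpha$, $\lambda>0$ and $\eta\ge0$ with

$$(HK+\lambda I)\alpha=y,\qquad\alpha^TK\alpha=C,\tag{2}$$

$$G_j:=\lambda^2\alpha^T(\partial_jK)\alpha\le\eta\ \text{ for all }j,\ \text{ with equality if }\beta_j>0.\tag{3}$$

Its *level* is $\|\beta\|_1$ and its *active set* is $\{j:\beta_j>0\}$. The homotopy follows stationary points until $\eta=0$.

A *segment* is a connected component of the set of stationary points with a given active set. In the non-degenerate case, the pieces of the path between events are segments. The definition needs no such assumption, and it also counts branches that are not connected to zero.

### 2.2 Proof of an Upper Bound

On integer inputs the system (2)–(3) is algebraic after a change of variables, so the following result applies.

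**Theorem 1** (Basu et al., 2005) *Partition $\mathbb R^k$ according to the signs $(+,0,-)$ of $s$ real polynomials of degree at most $\Delta$. The parts have at most $\sum_{j=0}^k\binom sj4^j\Delta(2\Delta-1)^{k-1}\le5^s(2\Delta)^k$ connected components in total.*

**Theorem 2** *Let $n\ge2$ and $C>0$. With the ARD-Gaussian kernel, a dataset of precision $B$ has at most $(nd\,2^B)^{O(d)}$ segments. With the normalized ARD-polynomial kernel, any real dataset has at most $(n\nu)^{O(d)}$ segments.*

**Proof:** For the Gaussian kernel, a common rescaling of the inputs only rescales $\beta$, so assume that they are integers. Put $t_j=e^{-\beta_j}$. The entries of $K$ and $\partial_jK$ are polynomials in $t$ of degree at most $\Delta_0=d\,4^{B+1}$. For the polynomial kernel, put $t=\beta/(1+\|\beta\|_1)$. Then $\partial_j=(1-\sum_it_i)(\partial_{t_j}-\sum_it_i\partial_{t_i})$, and the same holds with $\Delta_0=\nu+1$.

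The eigenvalues of $HK$ are those of $HKH\succeq0$, so $\det(HK+\lambda I)>0$. By Cramer's rule, $\alpha$ is a vector of polynomials divided by this determinant, all of degree at most $n\Delta_0$ in $(t,\lambda)$.

Fix an active set and replace $\eta$ by $G_j$ for one active $j$. After clearing denominators, the admissible pairs $(t,\lambda)$ are described by the signs of $O(d)$ polynomials of degree $O(n\Delta_0)$ in $d+1$ variables. By Theorem 1 they form at most $(n\Delta_0)^{O(d)}$ components. The continuous map $(t,\lambda)\mapsto\beta$ cannot increase this number. Summing over at most $2^d$ active sets finishes the proof. □

## 3 Oscillating Shortest Paths

We need a planar graph with two terminals, in which the nearer terminal changes many times as a parameter $\theta$ grows. The graph will remove the digits of $\theta$ one at a time. As in Mulmuley and Shah (2001) and Gajjar and Radhakrishnan (2019), each level of the recursion uses three copies of the previous one.

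**Lemma 1** *For every $m\ge2$ there are an odd $T\le6^m$ and a directed graph with the following properties.*

*(a) Its vertices are pairs $(i,h)$ with $0\le i\le T$, $|h|\le i$ and $i+h$ even. Its edges have the form $(i,h)\to(i+1,h\pm1)$. The only vertices with $i=T$ are $(T,\pm1)$, and both are reachable from $(0,0)$.*

*(b) Edge $e$ costs $a_e+b_e\theta$, where $|a_e|,|b_e|\le2^{O(m^2)}$.*

*(c) Let $F_\pm(\theta)$ be the least cost of a path from $(0,0)$ to $(T,\pm1)$, and let $g=(F_+-F_-)/2$. Then $|g|\le2$ on $\mathbb R$, and $g$ is alternately $-2$ and $2$ along an increasing sequence of more than $2^{m(m-1)}$ points of $(0,1)$.*

**Proof:** Put $N=2^m$, $t_k=(N-1)(3^k-1)$, $T=t_m+3$ and $A=T^4$. Then $T$ is odd and $\max(N,27)\le T\le6^m$.

Choose $\rho_m\in\{1/4,3/4\}$ and digits $z_1,\dots,z_m\in\{1,\dots,N-2\}$. Define $\rho_k=(z_{k+1}+\rho_{k+1})/N$ for $k<m$, and call $\theta=\rho_0$ *good*. There are $2(N-2)^m>2^{m(m-1)}$ good values, and $\rho_m$ alternates when they are listed in increasing order. Every $\rho_k$ lies in $[1/N,1-1/N]$. Hence, for $k<m$,

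$$|\rho_k-i/N|\ge N^{-2}\quad\text{for every integer }i.\tag{4}$$

A *program* of length $t$ assigns a cost $\sum_{i=0}^t\big(a_i(h_i)+b_i(h_i)\theta\big)$ to each sequence of integer heights $h_0,\dots,h_t$ with steps $\pm1$. Programs can be scaled, concatenated, and mirrored by $h\mapsto-h$. A cost proportional to a step $h_i-h_{i-1}$ also has this form.

Let $P_0$ have length $0$ and cost $\theta h_0$. The program $P_{k+1}$ is the concatenation of five blocks:

1. the program $(A+N)P_k$;
2. steps $\sigma_1,\dots,\sigma_{N-1}$, the $i$-th costing $A\sigma_i\,i/N$;
3. the mirror image of $2AP_k$;
4. steps $-\sigma'_1,\dots,-\sigma'_{N-1}$, the $i$-th costing $A\sigma'_i\,i/N$;
5. the program $AP_k$.

Let $h,h',h''$ be the heights at which blocks 1, 3 and 5 begin. We add the further cost $(h^2-h'^2)/4-(N-1)h/2$. The length of $P_k$ is $t_k$. On heights in $[-T,T]$, the coefficients of $P_m$ are at most $T^{O(m)}=2^{O(m^2)}$ in absolute value.

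Fix a good $\theta$. We claim that for each $k\le m$ there are a number $c_k$ and a *preferred* sequence of steps, with sum zero, such that the following holds from every starting height $|h|\le T-t_k$:

> In $P_k$, the preferred steps cost $c_k+h\rho_k$, and any other steps cost at least $13T$ more.

This is clear for $k=0$. Assume it for some $k<m$, and start $P_{k+1}$ at $|h|\le T-t_{k+1}$. The hypothesis applies to all three copies of $P_k$. The total cost is therefore $(4A+N)c_k+W$ plus a penalty, where

$$W=\rho_k\big((A+N)h-2Ah'+Ah''\big)+A\sum_i\frac iN(\sigma_i+\sigma_i')+\frac{h^2-h'^2}4-\frac{(N-1)h}2 .$$

The penalty is zero if all three copies take their preferred steps (mirrored in block 3), and is at least $13AT$ otherwise. Since $|W|\le6AT$, a sequence with a penalty costs at least $AT\ge13T$ more than any sequence without one.

Without a penalty, $h'=h+\sum\sigma_i$ and $h''=h'-\sum\sigma'_i$. Then

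$$W=N\rho_kh+A\sum_i\Big(\frac iN-\rho_k\Big)(\sigma_i+\sigma'_i)+\frac{h^2-h'^2}4-\frac{(N-1)h}2 .$$

Let the preferred choice be $\sigma_i=\sigma'_i=1$ for $i\le z_{k+1}$, and $\sigma_i=\sigma'_i=-1$ otherwise. By (4), any other choice raises $W$ by at least $2A/N^2-T^2/4\ge13T$. The preferred choice has $h''=h$ and $h'=h+2z_{k+1}-N+1$. Thus $W$ equals $h(N\rho_k-z_{k+1})=h\rho_{k+1}$ plus a term independent of $h$. This proves the claim.

Now take all vertices and edges of the form in (a), except that only the heights $\pm1$ are kept in columns $i=T-2$ and $i=T$, and only $0,\pm2$ in column $T-1$. Place $8P_m$ on columns $1,\dots,T-2$. Add the cost $-4h$ at $(1,h)$ and the cost $4$ at $(T-1,0)$. Charge each vertex cost to the incoming edges.

Let $f_\pm$ be the least cost of reaching $(T-2,\pm1)$. Then $F_\pm=\min(f_\pm,f_\mp+4)$, so $|g|\le2$ for every $\theta$. For good $\theta$, the claim gives $f_\pm=8c_m\pm(8\rho_m-4)$. Hence $g(\theta)=8\rho_m-4$, which is alternately $-2$ and $2$. □

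## 4 Constructing a Long Path

From here on the kernel is ARD-Gaussian. The idea is to draw copies of the graph with training points whose responses are zero. The loss is a sum over walks among the points, and a walk contributes the exponential of minus its cost, so shortest paths dominate. Feature $k$ agrees with feature $0$ up to the end of the $k$-th copy. Whether feature $k$ is worth using is then decided by which terminal of that copy is nearer.

### 4.1 The Dataset

Fix $m\ge2$ and $d\ge3$, and put $q=d-2$. Features $0,\dots,q$ are called *horizontal* and feature $q+1$ *vertical*. Let $\kappa=(\ln4)/4$, and define the following linear forms in $\beta$:

$$u=\beta_0+\dots+\beta_q,\qquad v=\beta_{q+1},\qquad\omega=\frac{u-v}\kappa,$$

$$\theta_0=v-\tfrac32\omega,\qquad\theta_k=3q\beta_k\quad(1\le k\le q).$$

**The chain.** Take $q$ copies of the graph of Lemma 1, and shift copy $k$ by $(k-1)(T+1)$ columns. Join both terminals of copy $k$ to $(k(T+1),0)$ by two *closing edges*. This vertex starts the next copy, or is a new final vertex if $k=q$. To a non-closing edge $e$ of copy $k$, attach the linear form

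$$\ell_e(\beta)=a_e\omega+b_e\theta_{k-1}=\sum_j\ell_{ej}\beta_j .$$

Give the vertex $(i,h)$ of the chain the *site* $(\xi,\zeta)=(2i+2,2h)$, and give each edge the midpoint of the sites of its ends. All vertices have $i+h$ even, so only one diagonal of each unit square can be an edge. Hence the sites are distinct, all have $\xi+\zeta$ even, and two sites differ by $(\pm1,\pm1)$ exactly when they belong to a vertex and an incident edge.

**The scales.** The dataset will have $n=O(qT^2)$ examples. Let $Q$ be an integer that exceeds a sufficiently large absolute constant, as well as $n$, $3q$, $T$, and all $|\xi|$, $|\zeta|$, $|a_e|$ and $|\ell_{ej}|$. We can take $Q\le q\,2^{O(m^2)}$. Put

$$L=Q^6,\qquad\Gamma=\frac{4L}{3q}\in[Q^5,2Q^6],\qquad\epsilon=L^{-12},\qquad C=\epsilon^2 .$$

All constants in $O(\cdot)$ below are absolute.

**The examples.** The *nominal position* of the site $(\xi,\zeta)$ has every horizontal coordinate equal to $2L\xi$ and vertical coordinate $L\zeta$. Responses are zero unless stated otherwise.

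1. Each vertex gives a point at its nominal position. The first vertex is the *source*, with response $\epsilon$.
2. Each non-closing edge $e$ gives a point at its nominal position, with coordinate $j$ increased by $\delta_{ej}=\lfloor\sqrt{\Gamma(Q+\ell_{ej})/2}\rfloor$.
3. The closing edge from terminal $(T,\pm1)$ of copy $k$ gives a *probe* $o_k^\pm$. It lies at its nominal position, with $\pm1$ subtracted from coordinate $k$.
4. There are two *anchors*: $(1,\dots,1,0)$ with response $2$, and $(0,\dots,0,1)$ with response $1$. Both are assigned the site $(0,0)$.
5. Four *padding* points have vertical coordinates $L^2,2L^2,3L^2,4L^2$. Their horizontal coordinates are integers chosen so that all features have the same sum of squares. The earlier points contribute at most $9Q^3L^2\le L^4$ to each sum, so Lagrange's four-square theorem allows this choice.
6. For each example $(x,y)$ above, add $(-x,-y)$, with the negated site if there is one.

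All features and $y$ have mean zero, and all features have the same norm. We work with these integer inputs and divide by the common norm at the end. Every coordinate is at most $6L^2$ in absolute value, so squared coordinate differences are at most $L^5$. Apart from padding, every point is within $L/Q^2$ of its nominal position in each coordinate.

### 4.2 Locating the Stationary Points

The reflection $x\mapsto-x$ permutes the examples, preserves $K$ and negates $y$. It therefore negates $\alpha=(K+\lambda I)^{-1}y$ and $K\alpha$, so both have mean zero. This $\alpha$ is thus the unique solution of the first equation of (2). Define

$$J(\beta,\lambda)=\lambda\,y^T(K+\lambda I)^{-1}y .$$

Since $K\succeq0$, this function is concave in $\lambda>0$. Differentiation gives

$$\partial J/\partial\lambda=\alpha^TK\alpha,\qquad\partial_jJ=-G_j/\lambda .\tag{5}$$

The anchors fix the division of the budget between $u$ and $v$. For $D\in[3,6]$, let

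$$\Omega_D=\{\beta\ge0:\ \|\beta\|_1=D,\ |u-v-\kappa|\le1/L\}.$$

This set is convex, and on it $1\le v\le u$ and $\omega=1+O(1/L)$.

**Lemma 2** *(a) Every stationary point of level at most $6$ has $\eta>0$. (b) Every stationary point of level $D\in[3,6]$ lies in $\Omega_D$ and has $3\le\lambda\epsilon\le4$. (c) For $D\in[3,6]$, problem (1) attains its minimum, and every optimal $\beta$ is stationary of level $D$.*

**Proof:** Let $y^\circ$ be $y$ with the two responses $\pm\epsilon$ replaced by zero. The cross terms between the two pairs of anchors cancel, so

$$\Psi:=y^{\circ T}Ky^\circ=8(1-e^{-4u})+2(1-e^{-4v}).$$

We have $\|K\|\le n$ and $\|\partial_jK\|\le nL^5$. Hence any $r$ with $\|r-y^\circ\|\le Q\epsilon$ satisfies

$$|r^TKr-\Psi|\le L^{-6},\qquad|r^T(\partial_jK)r-\partial_j\Psi|\le L^{-6}.\tag{6}$$

This applies to $r=y$. Whenever (2) holds it also applies to $r=\lambda\alpha=y-HK\alpha$, because $\|K\alpha\|^2\le nC$. In that case $G_j$ is within $L^{-6}$ of $32e^{-4u}$ for horizontal $j$, and of $8e^{-4v}$ for vertical $j$. All $G_j$ are therefore positive if $\|\beta\|_1\le6$. This proves (a).

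At a level in $[3,6]$, these values of $G_j$ contradict (3) if $u=0$ or $v=0$. So (3) gives $32e^{-4u}=8e^{-4v}+O(L^{-6})$, and taking logarithms shows $\beta\in\Omega_D$. There $9.8\le\Psi\le10$. Since $\lambda^2\epsilon^2=r^TKr$, part (b) follows from (6).

For (c), the minimum of (1) at fixed $\beta$ is $V(\beta)=\min_{\|w\|\le\epsilon}\|y-HK^{1/2}w\|^2$. This is continuous in $\beta$, so an optimum exists. Expanding the square gives

$$0\le V(\beta)-\|y\|^2+2\epsilon\sqrt{y^TKy}\le n\epsilon^2 .$$

A feasible point with $u=v=1$ has $y^TKy\ge9$, so an optimal $\beta$ has $y^TKy\ge4$.

At such a $\beta$, the function $\lambda\mapsto y^TK(K+\lambda I)^{-2}y$ has negative derivative, is at least $4/(n+1)^2>C$ at $\lambda=1$, and tends to zero. Hence (2) determines $\lambda$ as a smooth function of the weights near $\beta$. With $\alpha_0=0$, (2) gives the optimality conditions of the convex problem in $(\alpha,\alpha_0)$. Thus $V=J-\lambda C$ near $\beta$, and (5) gives $\partial_jV=-G_j/\lambda<0$ at $\beta$. The budget is therefore exhausted, and the first-order conditions for $V$ are (3). □

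### 4.3 Summing over Walks

Throughout this subsection, $D\in[3,6]$, $\beta\in\Omega_D$ and $3\le\lambda\epsilon\le4$. Put $\mu=1+\lambda$.

A *walk* $w$ with $p$ hops is a sequence of examples $w_0,\dots,w_p$ in which consecutive examples are distinct and both ends have nonzero response. A hop from $x$ to $x'$ costs $\sum_j\beta_j(x_j-x'_j)^2$, and $\operatorname{cost}(w)$ is the sum over the hops. The Neumann series of $\mu I+(K-I)$ gives $J=(\lambda/\mu)\Phi$, where

$$\Phi=\sum_w\tau_w,\qquad\tau_w=y_{w_0}y_{w_p}(-1/\mu)^p\,e^{-\operatorname{cost}(w)} .$$

We differentiate at fixed $\lambda$ along the directions

$$\nabla_0=\partial_0-\partial_{q+1},\qquad\nabla_k=\partial_k-\partial_0\quad(1\le k\le q).$$

They form a basis of the directions that preserve $\|\beta\|_1$. Each multiplies $\tau_w$ by a constant of absolute value at most $pL^5$. There are at most $n^{p+1}$ walks with $p$ hops, and $\mu\ge3L^{12}$. So, for $p_0\in\{1,2\}$,

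$$\sum_{w:\ p\ge p_0}(pL^5)^2\,|y_{w_0}y_{w_p}|\,\mu^{-p}\le L^{11}\mu^{-p_0}\le1 .\tag{7}$$

In particular, the series can be differentiated twice term by term.

Let $\xi_k$ be the first coordinate of the sites of $o_k^\pm$. A walk is *$k$-deep* if it visits a padding point or a site with $|\xi|\ge\xi_k$. Features $k$ and $0$ agree on all other points, so $\nabla_k\tau_w=0$ unless $w$ is $k$-deep.

A walk is *$k$-principal* if it, or its reflection, follows a directed path of the subdivided chain from the source to $o_k^+$ or $o_k^-$, and returns along the reverse of such a path. It has $2(\xi_k-2)\le2Q$ hops and a positive term $\tau_w$. Let $Z_k^\pm$ be the sum of these terms for the probe $o_k^\pm$ and its reflection. Put $Z_k=Z_k^++Z_k^-$ and $Z_0=1/(L\mu)$.

**Lemma 3** *For $1\le k\le q$, we have $Z_k\le e^{-L}Z_{k-1}$ and*

$$\sum_{w\ k\text{-deep, not }k\text{-principal}}(pL^5)^2|\tau_w|\le e^{-L}Z_k .\tag{8}$$

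**Proof:** We first show that every walk in this sum costs at least $L^2$ more than any $k$-principal walk.

Between nominal positions, a hop with site difference $(a,b)$ costs $L^2(4ua^2+vb^2)$. Since $u\ge v$,

$$4ua^2+vb^2-(4u+v)|a|\ \ge\ v\,(4a^2-5|a|+b^2).$$

As $a+b$ is even and $v\ge1$, the right side is at least $4$, except that it vanishes when $|a|=|b|=1$ or $a=b=0$. A $k$-principal walk has nominal cost $P=2(\xi_k-2)(4u+v)L^2\le48QL^2$.

Consider a $k$-deep walk that avoids the padding. Its ends have $|\xi|\le2$, so $\sum|a|\ge2(\xi_k-2)$, where the sum is over its hops. If this inequality is strict, its nominal cost is at least $P+4L^2$. If equality holds, then up to reflection the walk moves monotonically from the source to column $\xi_k$ and back. It avoids the anchors, so no hop has $a=b=0$. Either every hop has $|a|=|b|=1$ and the walk is $k$-principal, or its nominal cost is again at least $P+4L^2$.

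A nonzero nominal coordinate difference is at least $L$ in absolute value, and displacements are at most $L/Q^2$. With $\gamma=5/Q^2$, the true cost of a hop is therefore at least $1-\gamma$ times its nominal cost. If $|a|=|b|=1$, it is also at most $1+\gamma$ times that cost. The true gap is at least

$$(1-\gamma)(P+4L^2)-(1+\gamma)P\ge L^2 .$$

A walk that visits a padding point has a hop of vertical length at least $L^2/2$. It costs at least $L^4/4$, so the same gap holds.

Let $c^*$ be the cost of one $k$-principal walk. By (7), the left side of (8) is at most $e^{-c^*-L^2}$. On the other hand, $Z_k\ge\epsilon^2\mu^{-2Q}e^{-c^*}$, and $\epsilon^{-2}\mu^{2Q}\le e^{L^2-L}$. This proves (8).

For $k\ge2$, a $k$-principal walk is $(k-1)$-deep and not $(k-1)$-principal, so (8) gives $Z_k\le e^{-L}Z_{k-1}$. Finally, a $1$-principal walk costs at least $L^2$, so (7) gives $Z_1\le e^{-L^2}\le e^{-L}Z_0$. □

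A $k$-principal walk meets only one point where features $k$ and $0$ differ, namely its probe. In its cost, the coefficient of $\beta_k$ minus that of $\beta_0$ is $2\big((2L\mp1)^2-4L^2\big)$. Hence

$$\nabla_k\tau_w=(\pm8L-2)\,\tau_w\quad\text{for the walks counted in }Z_k^\pm .\tag{9}$$

The separation of scales in Lemma 3 now rules out spurious stationary points.

**Lemma 4** *For each $D\in[3,6]$ there is exactly one stationary point $\beta(D)$ of level $D$. It is the unique optimal weight vector of (1), and it is continuous in $D$.*

**Proof:** We first show that $\Phi$ is strictly convex on $\Omega_D$. The walks with no hops contribute a constant, and those with one hop contribute $-(y^TKy-\|y\|^2)/\mu$. Replacing $y$ by $y^\circ$ changes $\nabla_0^2(y^TKy)$ by $O(\epsilon nL^{10})=O(1/L)$. Bounding the other walks by (7), we obtain

$$\nabla_0^2\Phi=\frac{128e^{-4u}+32e^{-4v}+O(1/L)}{\mu}\ge Z_0 .$$

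For $k\ge1$, (8) and (9) give $\nabla_k^2\Phi\ge\big((8L-2)^2-e^{-L}\big)Z_k\ge Z_k$. For $0\le j<k$, only $k$-deep walks contribute to $\nabla_j\nabla_k\Phi$. By Lemma 3,

$$|\nabla_j\nabla_k\Phi|\le\big((2QL^5)^2+1\big)Z_k\le L^{11}e^{-L/2}\sqrt{Z_jZ_k}.$$

Divide entry $(j,k)$ of this Hessian by $\sqrt{Z_jZ_k}$. Since $qL^{11}e^{-L/2}<1$, the result is strictly diagonally dominant with positive diagonal. Hence $\Phi$, and with it $J(\cdot,\lambda)$, is strictly convex on $\Omega_D$.

Suppose that $\beta\ne\beta'$ are stationary of level $D$, with multipliers $\lambda,\lambda'$. By Lemma 2(b), the convexity applies to both multipliers, and both points lie in $\Omega_D$. Write $\tilde J=J-\lambda C$. By (3) and (5), $\beta$ is the unique minimizer of $\tilde J(\cdot,\lambda)$ on $\Omega_D$. By (2) and (5), $\lambda$ maximizes the concave function $\tilde J(\beta,\cdot)$. The same holds for $(\beta',\lambda')$. This gives the contradiction

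$$\tilde J(\beta,\lambda)<\tilde J(\beta',\lambda)\le\tilde J(\beta',\lambda')<\tilde J(\beta,\lambda')\le\tilde J(\beta,\lambda).$$

Existence and optimality follow from Lemma 2(c). Finally, $\beta(D)$ is the unique minimizer of the continuous function $V$ over a compact set that varies continuously with $D$, so it is continuous. □

Next we show that the $k$-th copy of the graph reads $\theta_{k-1}$ and sets $\theta_k$.

**Lemma 5** *At $\beta(D)$, for $D\in[3,6]$ and $1\le k\le q$, we have $\theta_k=0$ if $g(\theta_{k-1})=-2$, and $\theta_k>1$ if $g(\theta_{k-1})=2$.*

**Proof:** A non-closing edge $e$ of copy $k$ is crossed in two hops, through a displaced midpoint. The terms linear in the displacement cancel, so the two hops cost $2L^2(4u+v)+2\sum_j\beta_j\delta_{ej}^2$. We have $2\delta_{ej}^2=\Gamma(Q+\ell_{ej})+O(\sqrt{\Gamma Q})$, with $\sqrt{Q/\Gamma}\le Q^{-2}$, and $\omega=1+O(1/L)$. The cost is therefore

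$$2L^2(4u+v)+\Gamma QD+\Gamma\big(a_e+b_e\theta_{k-1}+O(Q^{-2})\big).$$

The hop from a terminal to its probe $o_k^\pm$ costs $L^2(4u+v)+\beta_k\mp\Gamma\theta_k$.

Let $S^\pm$ be the sum of $e^{-\operatorname{cost}}$ over the directed paths from the source to $o_k^\pm$. All of them pass through the first vertex of copy $k$. They then cross $T\le Q$ non-closing edges, in at most $2^T$ ways. Thus, for a number $c_0$ that does not depend on the sign,

$$-\ln S^\pm=c_0+\Gamma\big(F_\pm(\theta_{k-1})\mp\theta_k+O(1/Q)\big).$$

Since $Z_k^\pm=2\epsilon^2\mu^{-2(\xi_k-2)}(S^\pm)^2$, we obtain

$$\ln(Z_k^+/Z_k^-)=4\Gamma\big(\theta_k-g(\theta_{k-1})+O(1/Q)\big).\tag{10}$$

By (8) and (9), $\nabla_k\Phi$ is within $e^{-L}Z_k$ of $(8L-2)Z_k^+-(8L+2)Z_k^-$. By (5), it has the sign of $G_0-G_k$.

If $\theta_k\ge g(\theta_{k-1})+1$, then (10) gives $Z_k^+\ge2Z_k^-$. So $G_k<G_0\le\eta$, and (3) forces $\theta_k=0$. This proves the first assertion. Since $g\le2$, it also shows that $\theta_k<3$ for all $1\le k\le q$.

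It follows that $\beta_1+\dots+\beta_q<1\le u$, so $\beta_0>0$ and $G_0=\eta$. If $\theta_k\le g(\theta_{k-1})-1$, then (10) gives $Z_k^-\ge2Z_k^+$, and hence $G_k>\eta$. This contradicts (3), which proves the second assertion. □

### 4.4 Proof of the Lower Bound

It remains to compose the $q$ stages.

**Theorem 3** *For all $d\ge3$ and $m\ge2$, there are numbers $C,D_*>0$ and a normalized dataset with $d$ features, $O(d\,36^m)$ examples and precision $O(m^2+\log d)$, such that the following holds for the ARD-Gaussian kernel.*

*(a) For each $D\in[D_*,2D_*]$ there is exactly one stationary point $\beta(D)$ of level $D$. It is the unique globally optimal weight vector of (1), and it is continuous in $D$. No stationary point of level at most $2D_*$ has $\eta=0$.*

*(b) Let $R=2^{m(m-1)(d-2)}$. There are levels $D_0<\dots<D_R$ in $[D_*,2D_*]$ at which the weight of one fixed feature alternates between $0$ and values at least $D_*/(9(d-2))$. The points $\beta(D_0),\dots,\beta(D_R)$ lie in different segments.*

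**Proof:** Normalizing the dataset of Sec. 4.1 multiplies all weights and levels by a common factor. It therefore suffices to treat the integer inputs, with $D_*=3$. The size and precision follow from $n=O(qT^2)$ and the bound $6Q^{12}$ on the coordinates. Part (a) is Lemma 2(a) and Lemma 4.

Call a subinterval of $[3,6]$ a *$k$-sweep* if $\theta_k(\beta(D))\le0$ at one end and $\theta_k(\beta(D))\ge1$ at the other. On $\Omega_D$ we have $\theta_0=(D-\kappa-3)/2+O(1/L)$, with $0.34<\kappa<0.35$. So $[3,6]$ is a $0$-sweep.

Traverse a $(k-1)$-sweep from the end where $\theta_{k-1}\le0$. By continuity, $\theta_{k-1}$ reaches every point of the sequence in Lemma 1(c), and the first visits occur in order. By Lemma 5, $\theta_k$ is alternately $0$ and greater than $1$ at these visits. Each $(k-1)$-sweep thus contains $2^{m(m-1)}$ $k$-sweeps with disjoint interiors.

By induction there are $R$ $q$-sweeps with disjoint interiors. Order them from left to right. Take both ends of the first, and from each later one take the end of the type opposite to the last point taken. This gives $D_0<\dots<D_R$ at which $\beta_q$ alternates between $0$ and values at least $1/(3q)=D_*/(9q)$.

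Suppose that one segment contained $\beta(D_i)$ and $\beta(D_j)$ with $i<j$. Being connected, it would contain a point of level $D_{i+1}$. By (a) that point is $\beta(D_{i+1})$, whose active set differs from that of $\beta(D_i)$. This is impossible. □

For $d=3$, taking $m=\Theta(\log n)$ gives $n^{\Omega(\log n)}$ events with at most $n$ examples. The oscillating feature moves each time between weight zero and at least $1/18$ of the budget.

We make no claim about the shape of the path below $D_*$, and we do not use the non-degeneracy assumptions of Li and Sminchisescu (2010). By part (a), any continuous path of stationary points that starts at zero, and either reaches $\eta=0$ or is unbounded, must traverse the whole curve $\beta(D)$. By part (b), even a piecewise linear function of $D$ that approximates every optimal weight within $D_*/(20(d-2))$ needs at least $R/2$ pieces, since one piece can contain at most two of the $D_i$.

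Together, Theorems 2 and 3 determine the worst case up to a constant in the exponent.

**Corollary 1** *There is an absolute constant $c$ with the following property. Let $d\ge3$, $n\ge cd^2$ and $c\log n\le B\le\log^2n$. For the ARD-Gaussian kernel, the largest number of segments, over all $C>0$ and all normalized datasets with $d$ features, at most $n$ examples and precision $B$, is $2^{\Theta(dB)}$.*

**Proof:** Since $\log(nd)=O(B)$, Theorem 2 gives the upper bound. For the lower bound, apply Theorem 3 with $m=\lfloor c'\sqrt B\rfloor$. Choose the absolute constant $c'$ small, and then $c$ large. Then $m\ge2$ and $36^m\le\sqrt n$, the number of examples is $O(d\sqrt n)\le n$, and the precision is $O(c'^2B+\log d)\le B$. Finally, $m(m-1)(d-2)=\Omega(dB)$. □

## 5 Conclusion

We showed that the Gaussian feature selection path can have $n^{\Omega(\log n)}$ events with three features, on a range of budgets where it is unique, monotone in the budget and globally optimal. In the range of Corollary 1, the construction is optimal up to a constant in the exponent. It also separates the two kernels proposed for this method, since the polynomial kernel has polynomially many segments when its degree and $d$ are fixed.

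The examples are delicate. The competing features agree exactly on many points, and exchanging them changes the loss by an extremely small amount. Our bound therefore says nothing about randomly perturbed data, or about paths that only keep the loss nearly optimal. It remains open whether two features can give a superpolynomial number of events, and whether inputs of unbounded precision can give more than $n^{O(d\log n)}$. The latter would need a new ingredient, because a parametric shortest path changes at most $n^{O(\log n)}$ times (Gusfield, 1980).
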